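# The Optimal Size of Explicit Feature Maps: Only Additive Kernels Beat Monte Carlo in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—An additive kernel such as $\chi^2$ can be approximated within $\epsilon$, on all histograms with $D$ bins, by $O(D\log^2(1/\epsilon))$ explicit features. For other kernels, such as the Gaussian, random sampling uses about $D/\epsilon^2$. This work shows that the gap is intrinsic. For every continuous kernel that is unchanged by permuting or replicating the coordinates, we: (i) determine, up to powers of $\log(1/\epsilon)$, the size of the best feature map on vectors with a given distribution of values, which is $\min\{D^p,D/\epsilon^2\}$ if the kernel has interactions of order $p$; (ii) show that sparse feature maps of unlimited dimension obey the same law; and (iii) deduce that in high dimension only the kernels that are additive, up to normalization, can improve on the Monte Carlo exponent. For kernels of infinite order the law holds whenever $1/\epsilon$ is at most polynomial in $D$. The lower bounds apply to arbitrary feature maps, including learned ones.

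**Index Terms**—Kernel methods, feature map, additive kernels, random features, lower bounds.

## 1 Introduction

An explicit feature map turns a non-linear kernel machine into a linear one. The cost of the linear machine is governed by the number of non-zero features per example, so the map should be either low dimensional or sparse. Vedaldi and Zisserman [1] constructed such maps for the additive homogeneous kernels. Their error bound holds for all pairs of normalized histograms at once, and for the $\chi^2$ kernel it requires only $O(\log^2(1/\epsilon))$ features per bin.

For the radial basis function (RBF) versions of the same kernels they turn to random Fourier features [2]. The cost then rises to about $1/\epsilon^2$ features per bin, and their experiments show a large loss of speed. This raises the question of which other kernels have maps as compact as the additive ones.

Our goal is to answer this question for kernels that treat all coordinates alike. Up to logarithmic factors, the best choice turns out to be either to list all the interactions of the kernel or to sample at random. Listing them takes $O(D)$ features only if the kernel is additive.

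**Related work.** Other maps for additive kernels are the sparse encoding of Maji and Berg [3] and the learned one of Perronnin *et al.* [4]. General kernels are handled by Nyström's method [5] or by random features [2], whose uniform error is analyzed in [6]. Polynomial kernels are treated in [7], [8]. Quasi-Monte Carlo [9] and Gaussian quadrature [10] improve the dependence on $\epsilon$ in fixed dimension. For any kernel on $N$ points, the Johnson–Lindenstrauss (JL) lemma [11] supplies $O(\epsilon^{-2}\log N)$ features.

The closest lower bounds concern the JL lemma. Alon [12] proved that an $N\times N$ matrix within $\epsilon\ge N^{-1/2}$ of the identity has rank $\Omega(\epsilon^{-2}\log N/\log(1/\epsilon))$. Applied to $\langle\mathbf x,\mathbf y\rangle^2$ on nearly orthogonal vectors, this gives $D/(\epsilon\log(1/\epsilon))$. It says nothing about sparse maps, since the identity has a map with one non-zero entry. The sharp bounds of [13], [14] concern specially constructed point sets rather than a prescribed kernel. Spectral bounds [15], [16] concern mean square error, for which $O(1/\epsilon^2)$ features suffice in any dimension. The bound of [17] on random Fourier features concerns relative error. We know of no published bound close to $D/\epsilon^2$ for arbitrary feature maps of even the quadratic kernel.

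Several tools are adapted from other fields. Lemma 2 extracts linear terms as in Pisier's work on $K$-convexity [18]. Lemma 3 follows the truncation proof of the non-commutative Khintchine inequality by Haagerup and Pisier [19]. Lemma 4 is an operator norm analogue of the weak monotonicity of quantum entropy (cf. [20]). Lemma 5 is modeled on pendant pairs of symmetric submodular functions [21] and on the contraction step of Gomory and Hu [22].

**Contributions and overview.** Sect. 2 introduces exchangeable kernels and their order. Sect. 3 states the main theorem and the resulting characterization of additive kernels. Sect. 4 gives the underlying lower bound, which needs no symmetry. Sect. 5 relates the bounds to existing constructions, and Sect. 6 specializes them to RBF kernels. All proofs are in Sect. 8.

## 2 Exchangeable and additive kernels

Kernels are real and positive definite (PD). Logarithms are in base two, and $0<\epsilon\le1/2$.

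**Exchangeable kernels.** Let $\mathcal X$ be any set. A kernel defined on $\mathcal X^D$ for every $D$ is *exchangeable* if

$$K(\mathbf x,\mathbf y)=F\Big(\frac1D\sum_{l=1}^D\delta_{(x_l,y_l)}\Big),\tag{1}$$

where, for every finite $\mathcal A\subset\mathcal X$, the function $F$ is continuous on the distributions on $\mathcal A^2$ with rational weights.

**Profiles.** The *profile* of $\mathbf x$ is the distribution $\nu_{\mathbf x}=D^{-1}\sum_l\delta_{x_l}$ of its values. The vectors of length $D$ with profile $\nu$ form a finite set $X_D(\nu)$. We consider only those $D$ for which it is not empty.

**Order.** The *order* of $K$ at $\nu$ is the least $p$ such that, for every $D$, the restriction of $K$ to $X_D(\nu)$ is a sum of functions that each depend on at most $p$ of the pairs $(x_l,y_l)$. It is infinite if there is no such $p$. The following test is proved in Sect. 8.2.

**Lemma 1.** *The order at $\nu$ is at least $q\ge1$ if, and only if, there are a vector $\mathbf x$ with profile $\nu$ and disjoint transpositions $\tau_1,\dots,\tau_q$ of its coordinates such that*

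$$\sum_{S\subseteq[q]}(-1)^{|S|}K(\mathbf x,\tau_S\mathbf x)>0,\qquad\tau_S=\prod_{j\in S}\tau_j.\tag{2}$$

*The order is at most one at every profile if, and only if, for every $D$ one can write*

$$K(\mathbf x,\mathbf y)=\sum_{l=1}^Dk_D(x_l,y_l;\nu_{\mathbf x},\nu_{\mathbf y}).\tag{3}$$

### 2.1 Examples

Let $K(\mathbf x,\mathbf y)=f(D^{-1}\sum_lk(x_l,y_l))$ with $f$ smooth. Let $\nu$ be uniform on two values $a,b$ with $h=k(a,a)+k(b,b)-2k(a,b)>0$. If each transposition exchanges an $a$ with a $b$, then (2) is a $q$-th finite difference of $f$ with step $h/D$. Hence the order is at least $q$ whenever $f^{(q)}>0$.

Thus the kernel $(1+\langle\mathbf x,\mathbf y\rangle/D)^p$ has order $p$. Taking $f$ exponential shows that the Gaussian, Laplace and $\chi^2$-RBF kernels have infinite order.

### 2.2 Normalization

Normalized data fit (1) after a change of units. The bins of an $l^1$-normalized histogram are multiplied by $D$, and the entries of an $l^2$-normalized vector by $\sqrt D$. The homogeneous kernels of [1] then take the form $D^{-1}\sum_lk(x_l,y_l)$.

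We call a kernel of the form (3) *additive up to normalization*. The dependence on the profiles allows one to divide each vector by its norm, to center it, or to replace its values by ranks before applying an additive kernel.

## 3 Optimal size of feature maps

A map $\hat\Psi:X\to\mathbb R^n$ has *error* $\epsilon$ if

$$|K(\mathbf x,\mathbf y)-\langle\hat\Psi(\mathbf x),\hat\Psi(\mathbf y)\rangle|\le\epsilon\quad\text{for all }\mathbf x,\mathbf y\in X.$$

Let $\dim_\epsilon(X)$ be the least $n$ for which such a map exists. Let $\operatorname{sp}_\epsilon(X)$ be the least $s$ for which such a map exists, with $n$ unrestricted and at most $s$ non-zero entries in each $\hat\Psi(\mathbf x)$.

**Theorem 1.** *Let $K$ be exchangeable, of order $p\in\{1,2,\dots,\infty\}$ at $\nu$. For every integer $1\le q\le p$ there are $c,C>0$, depending only on $K,\nu,q$, such that for $D\ge C$, $\epsilon\le c$ and $X=X_D(\nu)$,*

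$$\boxed{c\min\Big\{D^q,\frac{D}{\epsilon^2\log^C(1/\epsilon)}\Big\}\le\operatorname{sp}_\epsilon(X)\le\dim_\epsilon(X)\le C\min\Big\{D^p,\frac D{\epsilon^2}\Big\}.}\tag{4}$$

*For $q=2$ the exponent of the logarithm can be taken to be $8$.*

For finite $p$, the choice $q=p$ makes the two sides agree up to the logarithmic factor. For infinite $p$ they agree in every range $\epsilon\ge D^{-a}$. The lower bound passes to any domain that contains $X$. Together with Lemma 1, the case $q=2$ gives a converse to [1].

**Corollary 1.** *Every exchangeable kernel satisfies exactly one of the following.*

1. *It is additive up to normalization, and has an exact map with $O_\nu(D)$ features on each $X_D(\nu)$.*
2. *For some profile $\nu$ and some $c>0$, every map on $X_D(\nu)$ with error $\epsilon\in[D^{-1/2},c]$ has at least $cD/(\epsilon^2\log^8(1/\epsilon))$ non-zero features at some point.*

## 4 Approximation error analysis

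The lower bound is proved on the cube $\Sigma=(\{\pm1\}^d)^q$, with $d\ge2$. A point $\sigma$ consists of $q$ groups of $d$ signs. For $\mathbf i\in[d]^q$ put $\sigma_{\mathbf i}=\sigma^1_{i_1}\cdots\sigma^q_{i_q}$. Let $K$ be any PD kernel on $\Sigma$ with $K(\sigma,\sigma)\le1$. Its *interaction matrix* is

$$(T_K)_{\mathbf i\mathbf j}=E[K(\sigma,\sigma')\sigma_{\mathbf i}\sigma'_{\mathbf j}],$$

where $\sigma,\sigma'$ are independent and uniform. It is a positive semidefinite operator on $(\mathbb R^d)^{\otimes q}$. For non-empty $W\subseteq[q]$, let $\theta_W$ be the operator norm of its partial trace over the factors outside $W$.

In this section $C$ denotes constants that depend only on $q$. Put

$$\eta=\Lambda\,\epsilon\log^{2q}(1/\epsilon),\qquad\Lambda=\begin{cases}1,&q\le2,\\ \log^Cd,&q>2.\end{cases}$$

**Theorem 2.** *For every $q$ and $w>0$ there is $c>0$ with the following property. If $\operatorname{tr}T_K\ge w$, $\theta_W\le1/d$ for all non-empty $W$, and $\eta\le c$, then*

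$$\operatorname{sp}_\epsilon(\Sigma)\ge c\min\{1/\|T_K\|,\ d/\eta^2\}.$$

Fix a map $\hat\Psi$ with error $\epsilon$. Let $T$ be the interaction matrix of $\langle\hat\Psi(\sigma),\hat\Psi(\sigma')\rangle$, and let $\Delta=T-T_K$. A small or sparse map concentrates $T$ on a small subspace. The rest of this section shows that an accurate map cannot do so.

**Testing the error.** Since $\hat\Psi$ is arbitrary, an error in $T$ could be offset by terms of other degrees. These terms can be filtered out if each of the two inputs is typical, however strongly the inputs depend on each other.

**Lemma 2.** *Let $g,g'$ each be standard Gaussian in $(\mathbb R^d)^q$, with any joint law. Then*

$$\Big|\sum_{\mathbf i,\mathbf j}\Delta_{\mathbf i\mathbf j}E[g_{\mathbf i}g'_{\mathbf j}]\Big|\le C\epsilon\log^{2q}(1/\epsilon).$$

**Linked tensors.** Consider a tensor $Y$ with a set $V$ of legs of dimension $d$, called *terminals*. It may have one further leg of any finite dimension, called the *root*. For $U\subseteq V$, let $\|Y\|_U$ be the operator norm of the matrix whose rows are indexed by the legs in $U$ and whose columns are indexed by all other legs.

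Suppose that each terminal is labeled left or right, and that both labels occur. A non-empty $U$ is *pure* if its terminals have the same label. The tensor is *linked* if there are a left terminal $u$ and a right terminal $v$ such that $\|Y\|_U\le1$ whenever $U$ contains exactly one of them.

An operator $Y$ on $(\mathbb R^d)^{\otimes W}$ is a tensor without root, with a left and a right copy of $W$ as terminals. We write $Y\otimes I$ for its extension to all $q$ factors, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

**Lemma 3.** *If such an operator $Y$ is linked, then $|\langle\Delta,Y\otimes I\rangle|\le C\epsilon\log^{2q}(1/\epsilon)$.*

**Splitting.** Given $S\subseteq V$ and $t>0$, take a singular value decomposition $Y=\sum_\ell A_\ell\otimes B_\ell$. Here the $A_\ell$ are orthogonal tensors on $S$, and the $B_\ell$ are orthonormal tensors on the other legs. The *heavy part* $Z$ is the sum of the terms with $\|A_\ell\|_F>t$. To *split at $(S,t)$* is to replace $Y$ by $Y-Z=(I-H)Y$, where $H$ projects on the span of the heavy $A_\ell$.

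The heavy $A_\ell$ form a tensor $A$ with terminals $S$ and root $\ell$. For any $A'$ of the same shape, put $A'\circ B=\sum_\ell A'_\ell\otimes B_\ell$, so that $Z=A\circ B$. Two sets *cross* if they meet and neither contains the other.

**Lemma 4.** *One has $\|Y-Z\|_S\le t$. If $U$ does not cross $S$, then $\|Z\|_U$ and $\|Y-Z\|_U$ are at most $\|Y\|_U$. If $U\subseteq S$, then $\|A'\circ B\|_U=\|A'\|_U$. If $U$ crosses $S$, then*

$$\|A'\circ B\|_U\le\frac{\|A'\|_{S\setminus U}\|Y\|_{U\setminus S}}t,\qquad\|Z\|_U\le\frac{\|Y\|_{S\setminus U}\|Y\|_{U\setminus S}}t.\tag{5}$$

Thus the part of a tensor that is large across one cut is controlled across the cuts that cross it. This leads to the key decomposition. Define the *cost* of $Y$ as the infimum of $\sum_i|c_i|$ over all expansions $Y=\sum_ic_iY_i$ into linked tensors.

**Lemma 5.** *Let $Y$ be an operator on $(\mathbb R^d)^{\otimes W}$, with $\emptyset\ne W\subseteq[q]$. If $\|Y\|_U\le1$ for all pure $U$, then the cost of $Y$ is at most $C\Lambda$.*

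**Small subspaces.** After some trimming, the projection on a subspace of dimension $R\ge d$ has pure norms $O(\sqrt{R/d})$. Lemmas 3 and 5 allow it to be used as a test, and the square root is the source of the Monte Carlo exponent.

**Lemma 6.** *Assume that $\theta_U\le1/d$ for all non-empty $U$. For every orthogonal projection $\Pi$ of rank at most $R$ on $(\mathbb R^d)^{\otimes W}$, and every $t\ge1$,*

$$\langle T,\Pi\otimes I\rangle\le C\Big(R\theta_W+\frac R{t^2d}+\eta t\Big).\tag{6}$$

## 5 Comparison with other feature maps

**Learned maps.** The map in Theorem 1 may depend on the whole set $X$. The bound therefore covers Nyström's method [5], kernel PCA and neural embeddings, even when they are fitted on all the points where they will be used.

**Quadrature.** The faster rates of [9], [10] come with factors that depend on $D$. For a kernel of infinite order, (4) shows that no rule gains a power of $\epsilon$ over $D/\epsilon^2$ while $1/\epsilon$ is polynomial in $D$.

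**Sparse encodings.** Random binning [2], hashing and sparse coding are covered by the bound on $\operatorname{sp}_\epsilon$. Continuity is needed here, as the identity kernel shows. So is the standard inner product: with an arbitrary quadratic form, every kernel on a finite set has a one-hot encoding. The sparse form of the encoding in [3], which changes the regularizer, is thus outside the model.

## 6 Approximation of RBF kernels

Let $k$ be the $\chi^2$, Jensen–Shannon, Hellinger or intersection kernel. Its RBF version on $l^1$-normalized histograms is

$$K(\mathbf x,\mathbf y)=\exp\Big(-\beta\sum_l\big(x_l+y_l-2k(x_l,y_l)\big)\Big).\tag{7}$$

For these kernels the law holds on the whole domain.

**Corollary 2.** *Fix $a,\beta>0$. Let $K$ be (7) on the simplex $X$, or $\exp(-\beta\|\mathbf x-\mathbf y\|_2^2)$ on the unit ball $X$ of $\mathbb R^D$. There are $c,C>0$ such that, for $D\ge C$ and $D^{-a}\le\epsilon\le c$,*

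$$\frac{cD}{\epsilon^2\log^C(1/\epsilon)}\le\operatorname{sp}_\epsilon(X)\le\dim_\epsilon(X)\le\frac{CD\log(1/\epsilon)}{\epsilon^2}.$$

## 7 Summary

On each profile, the size of the best feature map of an exchangeable kernel is determined by its order, up to logarithmic factors. Sparsity does not change it. In high dimension, only additive kernels escape the Monte Carlo exponent.

The results concern uniform error, with the same map applied to both arguments. They do not exclude smaller maps that classify a particular dataset well. Whether the logarithmic factor in (4) can be removed remains open.

## 8 Proofs

### 8.1 Size bounds

*Proof of Theorem 2:* Suppose that $\hat\Psi$ has at most $s$ non-zero entries at each point. Put $a_r=E[\hat\Psi_r(\sigma)\,\sigma^1\otimes\cdots\otimes\sigma^q]$, so that $T=\sum_ra_ra_r^\top$. Lemma 2 with $g'=g$ gives $\operatorname{tr}T\ge w-C\eta\ge3w/4$ when $c$ is small.

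Let $\pi_r=\Pr[\hat\Psi_r\ne0]$, so that $\sum_r\pi_r\le s$. For $a_r\ne0$, the polynomial $h=\sum_{\mathbf i}(a_r)_{\mathbf i}\sigma_{\mathbf i}/\|a_r\|$ has degree $q$ and $Eh^2=1$. Bonami's inequality [23] gives $Eh^4\le9^q$. Applying Cauchy–Schwarz twice,

$$\|a_r\|^2=(E[\hat\Psi_rh])^2\le E[\hat\Psi_r^2]\,E[h^2\mathbf 1_{\hat\Psi_r\ne0}]\le3^q\sqrt{\pi_r}\,E[\hat\Psi_r^2].$$

Set $\pi_0=(3^{-q}w/8)^2$. Since $\|\hat\Psi\|^2\le2$, the features with $\pi_r\le\pi_0$ contribute at most $w/4$ to $\operatorname{tr}T$. There are at most $R=s/\pi_0$ other features. The projection $\Pi$ on the span of their vectors $a_r$ therefore satisfies $\langle T,\Pi\rangle\ge w/2$.

Apply (6) with $W=[q]$ and $t=w/(4C\eta)$, which is at least one when $c$ is small. This gives $w/4\le CR\,(\|T_K\|+1/(t^2d))$, and the claim follows. □

*Proof of Theorem 1:* By (1), $K(\mathbf x,\mathbf x)$ is the same for all vectors with profile $\nu$. It is positive because $p\ge1$, and we rescale it to one.

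*Upper bound.* Let $\mathcal A$ be the support of $\nu$. If $p$ is finite, each row of the Gram matrix is a combination of indicators that fix at most $p$ coordinates. Its rank is thus at most $(|\mathcal A|D)^p$, and factoring it gives an exact map. For any $p$, the JL lemma maps $N$ unit vectors to dimension $O(\epsilon^{-2}\log N)$ while changing inner products by at most $\epsilon$. Here $N\le|\mathcal A|^D$.

*Embedding a cube.* Take $\mathbf x_0\in X_{D_0}(\nu)$ and $\tau_1,\dots,\tau_q$ from Lemma 1, and write the value of (2) as $2^q\kappa$. Let $m=\lfloor D/D_0\rfloor$. Form $\mathbf x\in X_D(\nu)$ from $m$ copies of $\mathbf x_0$, followed if needed by a vector of length $D-mD_0$ with profile $\nu$. Each $\tau_j$ now has $m$ copies. For $\sigma\in(\{\pm1\}^m)^q$, let $\mathbf x(\sigma)$ be obtained by applying the copies whose sign is $-1$.

The kernel $K(\mathbf x(\sigma),\mathbf x(\sigma'))$ is PD and depends only on the entrywise product $\sigma\sigma'$. Its Fourier coefficients are therefore non-negative and sum to one:

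$$K(\mathbf x(\sigma),\mathbf x(\sigma'))=E\prod_{i\in\mathsf S}\sigma_i\sigma'_i$$

for a random set $\mathsf S=\mathsf S_1\sqcup\dots\sqcup\mathsf S_q$. Its law is invariant under permutations within each group. The probability that all $|\mathsf S_j|$ are odd is $2^{-q}$ times the alternating sum of $K(\mathbf x,\mathbf x(\sigma))$ over flips of whole groups. By continuity it tends to $\kappa$ as $D\to\infty$.

Next flip each sign independently with probability $1/N$. Then $EK(\mathbf x,\mathbf x(\sigma))=E(1-2/N)^{|\mathsf S|}$. The expected fraction of altered coordinates is at most $1/N$. By continuity and Markov's inequality, the left side tends to one as $N\to\infty$, uniformly in $D$. Hence we can fix $N$ with $\Pr[|\mathsf S|>N]\le\kappa/4$. For large $D$, with probability at least $\kappa/2$, all $|\mathsf S_j|$ then lie in $[1,N]$.

Keep the first $d=\lfloor m/(2N)\rfloor$ signs of each group and set the others to $+1$. This intersects $\mathsf S$ with the retained indices. Given their sizes, the $\mathsf S_j$ are independent and uniform. A set of size in $[1,N]$ retains exactly one element with probability at least $(d/m)(1-Nd/m)\ge1/(8N)$. The restricted kernel therefore has

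$$T_K=w'd^{-q}I,\qquad\tfrac\kappa2(8N)^{-q}\le w'\le1.$$

In particular $\theta_W\le d^{-|W|}$. Since $d$ is proportional to $D$, Theorem 2 gives $\operatorname{sp}_\epsilon\ge c\min\{D^q,D/\eta^2\}$ whenever $\eta\le c$.

This proves (4) for $q\le2$. It also proves it for $q>2$ and $\epsilon<D^{-1/2}$, because then $\log d\le2\log(1/\epsilon)$. If $\epsilon\ge D^{-1/2}$, then $D/\epsilon^2\le D^2$ and the case $q=2$ suffices. □

*Proof of Corollary 2:* For the lower bound use Theorem 1 with $q\ge2a+1$. In the units of Sect. 2.2, take $\nu$ uniform on $\{0,2\}$ for histograms and on $\{\pm1\}$ for the ball. If $D$ is odd, set one coordinate to zero.

For the upper bound, each of the four kernels satisfies $k(x,y)\ge\min\{x,y\}$. The exact map of (7) thus obeys $\|\Psi(\mathbf x)-\Psi(\mathbf y)\|^2\le2\beta\|\mathbf x-\mathbf y\|_1$. For the Gaussian the bound is $2\beta\|\mathbf x-\mathbf y\|_2^2$. Round the input to a $c\epsilon^2$-net in the relevant norm, which has at most $(C/\epsilon^2)^D$ points, and apply the JL lemma to the net. □

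### 8.2 Proofs of the lemmas

*Proof of Lemma 1:* A function of fewer than $q$ coordinates is unaffected by one of the $\tau_j$. So the sum in (2) vanishes if the order is less than $q$.

Conversely, suppose that the sum is never positive at $\nu$. By replicating coordinates, it suffices to treat $D\ge2q$. Let $\Psi$ be an exact feature map. Permutations act orthogonally on its span by $\pi\Psi(\mathbf x)=\Psi(\pi\mathbf x)$. The operator $P=\prod_j(I-\tau_j)/2$ is an orthogonal projection, and the sum in (2) equals $2^q\|P\Psi(\mathbf x)\|^2$. Hence $P$ vanishes on the span of $\Psi(X_D(\nu))$.

Young's rule [24] states that the irreducible representation of shape $\lambda$ has a non-zero vector fixed by the Young subgroup of shape $\mu$ exactly when $\lambda$ dominates $\mu$. Twisting by the sign, $P$ is non-zero on shape $\lambda$ exactly when the conjugate shape dominates $(2^q,1^{D-2q})$. This is equivalent to $\lambda_1\le D-q$. So only shapes with $\lambda_1>D-q$ occur in the span. By the same rule, they all occur in the permutation representation on $(q-1)$-tuples of distinct indices (cf. [25]).

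For any $\mathbf x_0\in\mathcal X^D$ and $\mathbf y_0\in X_D(\nu)$, the function $\pi\mapsto K(\mathbf x_0,\pi\mathbf y_0)$ is therefore a combination of indicators $\mathbf 1[\pi\mathbf j=\mathbf i]$ of such tuples. Consequently, for permutations $\alpha,\alpha'$,

$$K(\alpha\mathbf x_0,\alpha'\mathbf y_0)=\sum_{\mathbf l}\sum_{\mathbf i,\mathbf j}c_{\mathbf i\mathbf j}\,\mathbf 1[\alpha\mathbf i=\mathbf l]\,\mathbf 1[\alpha'\mathbf j=\mathbf l].$$

Average over all $\alpha,\alpha'$ with $\alpha\mathbf x_0=\mathbf x$ and $\alpha'\mathbf y_0=\mathbf y$. The term indexed by $\mathbf l$ then depends only on the entries of $\mathbf x,\mathbf y$ at $\mathbf l$. Thus the order is less than $q$. For $q=2$, averaging over simultaneous permutations of $\mathbf x,\mathbf y$ gives (3). Finally, (3) implies order at most one by definition. □

*Proof of Lemma 2:* Let $\Psi$ be an exact map for $K$. Put $\Phi(g)=(\hat\Psi(\operatorname{sign}g),\Psi(\operatorname{sign}g))$ and $J=\operatorname{diag}(I,-I)$. Then $\|\Phi\|^2\le3$ and $|\langle\Phi(g),J\Phi(g')\rangle|\le\epsilon$ for all arguments.

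Expand $\Phi=\sum_\alpha\Phi_\alpha$, where $\Phi_\alpha$ has Hermite degree $\alpha_j$ in group $j$. For $z\in[-\frac12,\frac12]^q$, Mehler's formula expresses $\sum_\alpha z^\alpha\Phi_\alpha(g)$ as an average of values of $\Phi$. Hence

$$f(z,z')=\sum_{\alpha,\alpha'}c_{\alpha\alpha'}z^\alpha z'^{\alpha'},\qquad c_{\alpha\alpha'}=E\langle\Phi_\alpha(g),J\Phi_{\alpha'}(g')\rangle,$$

satisfies $|f|\le\epsilon$ on $[-\frac12,\frac12]^{2q}$. Both marginals are standard Gaussian, so $|c_{\alpha\alpha'}|\le3$ by Cauchy–Schwarz.

Delete the terms with an exponent above $L=\lceil\log(1/\epsilon)\rceil$. This changes $f$ by at most $C\epsilon$. Bernstein's inequality states that $|Q'(0)|\le2L\max_{[-1/2,1/2]}|Q|$ for polynomials $Q$ of degree at most $L$. Applying it in each variable gives $|c_{\mathbf 1\mathbf 1}|\le C\epsilon L^{2q}$.

The sign and the modulus of a Gaussian variable are independent, and the modulus has mean $\sqrt{2/\pi}$. Therefore $c_{\mathbf 1\mathbf 1}=(2/\pi)^q\sum_{\mathbf i,\mathbf j}\Delta_{\mathbf i\mathbf j}E[g_{\mathbf i}g'_{\mathbf j}]$. □

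*Proof of Lemma 3:* Fix the terminals $u,v$. Let $\mu$ be the maximum of $|\langle\Delta,Y\otimes I\rangle|$ over the compact set of tensors linked by this pair. Attach independent standard Gaussian vectors $\xi^1,\dots,\xi^k$ to the other $k=2|W|-2$ terminals. For a $d\times d$ matrix function $G(\xi)$, let $[G]$ be the tensor with slices $E[G(\xi)\xi_{\mathbf j}]$, $\mathbf j\in[d]^k$.

Suppose that $\|G(\xi)\|\le1$ everywhere. Construct $g,g'$ as follows:

- Outside $W$, use the same fresh Gaussian vectors in $g$ and $g'$.
- At the left and right terminals other than $u,v$, use the vectors $\xi^a$ in $g$ and $g'$ respectively.
- Given these, let $g^u,g'^v$ be jointly Gaussian, each standard, with cross-covariance $G(\xi)$.

Both $g$ and $g'$ are standard Gaussian, and the matrix $(E[g_{\mathbf i}g'_{\mathbf j}])$ is $[G]\otimes I$. By Lemma 2,

$$|\langle\Delta,[G]\otimes I\rangle|\le C\epsilon\log^{2q}(1/\epsilon).\tag{8}$$

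Now let $Y$ be linked by $u,v$, with slices $Y_{\mathbf j}$. Put $O(\xi)=\sum_{\mathbf j}\xi_{\mathbf j}Y_{\mathbf j}$, so that $[O]=Y$. In Gaussian $L^2$, multiplication by $\xi^a_j$ equals $\partial^a_j+(\partial^a_j)^*$. Thus, for a vector-valued polynomial $f$,

$$Of=\sum_{S\subseteq[k]}\nabla_S^*\,Y^{(S)}\,\nabla_{[k]\setminus S}f.$$

Here $\nabla_S$ takes one gradient in each vector indexed by $S$, and $Y^{(S)}$ is the matrix form of $Y$ with rows $\{u\}\cup S$. Its norm is at most one.

On polynomials of degree at most $m$ in each vector, the Hermite expansion shows that each gradient has norm at most $\sqrt m$, and each adjoint at most $\sqrt{m+1}$. Hence $\|Of\|_{L^2}\le2^k(m+1)^{k/2}\|f\|_{L^2}$, and likewise for $O^\top$. Using this with $m=1$ and then $m=2$ gives $\|O^\top Of\|_{L^2}\le C_0\|f\|_{L^2}$ whenever $f$ has degree at most one in each vector.

Let $t=2C_0$. Clip the singular values of $O$ at $t$ to write $O=tG+M$, with $\|G\|\le1$ and $M^\top M\preceq(O^\top O)^2/t^2$. The norm $\|[M]\|_{\{u\}\cup S}$ is the maximum of $E\langle f',Mf\rangle$ over $f',f$ of unit $L^2$ norm that are multilinear in the vectors inside and outside $S$ respectively. It is therefore at most $C_0/t=1/2$. So $2[M]$ is linked by $u,v$.

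From $Y=t[G]+[M]$ and (8) we obtain $\mu\le tC\epsilon\log^{2q}(1/\epsilon)+\mu/2$, which proves the claim. □

*Proof of Lemma 4:* The first claim holds by construction. Both $Z$ and $Y-Z$ arise from $Y$ by an orthogonal projection acting on the legs in $S$, or equally by one acting on all other legs. If $U$ does not cross $S$, one of these projections acts on a single side of the cut $U$ and cannot increase the norm. The equality for $U\subseteq S$ holds because the $B_\ell$ are orthonormal.

Let $U$ cross $S$. Regard $A'_\ell$ as a matrix with rows $S\cap U$ and columns $S\setminus U$, and $B_\ell$ as a matrix with rows $U\setminus S$. The matrix form of $A'\circ B$ is $\sum_\ell(I\otimes B_\ell)(A'_\ell\otimes I)$, the product of a block row and a block column. Thus

$$\|A'\circ B\|_U\le\Big\|\sum_\ell B_\ell B_\ell^\top\Big\|^{1/2}\Big\|\sum_\ell A_\ell'^\top A'_\ell\Big\|^{1/2},$$

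with sums over the heavy indices. The second factor is $\|A'\|_{S\setminus U}$. The first sum is dominated by $t^{-2}\sum_{\text{all }\ell}\|A_\ell\|_F^2B_\ell B_\ell^\top$. Since the $A_\ell$ are orthogonal, this has norm $t^{-2}\|Y\|_{U\setminus S}^2$. The second bound in (5) follows from $\|A\|_{S\setminus U}=\|Z\|_{S\setminus U}\le\|Y\|_{S\setminus U}$. □

*Proof of Lemma 5:* With two terminals, $Y$ is linked. Next let $Y$ have terminals $1,2,1',2'$ and no root, so that complementary sets have equal norms. Split at $(\{1,2'\},1)$. By Lemma 4, $Z$ has norm at most one on the singletons, on $\{1,2\}$ and on $\{1,1'\}$. So it is linked by $1,2'$. The tensor $Y-Z$ has norm at most one on the singletons and on $\{1,2'\}$, and at most two on $\{1,2\}$. So $(Y-Z)/2$ is linked by $1,1'$. The cost is at most three, which settles $q\le2$.

In general we allow a root and use induction on $m=|V|$. We show that pure norms at most one imply cost at most $\Lambda_m$, where $\Lambda_m$ is increasing in $m$ and polynomially bounded in $\log d$. We have $\Lambda_2=1$. For $m\ge3$ put

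$$\delta=2^{-m-2},\qquad N=2^m\lceil\log d\rceil,\qquad b=(N+1)^m.$$

We modify $Y$ in rounds. Singletons cross no set, so their norms stay at most one. At the start of each round, $\rho$ bounds $\|Y\|_U$ for all non-empty proper $U\subset V$. Initially $\rho=\sqrt d$ is valid, because $\|Y\|_F\le\sqrt d$.

*A round.* Put $t_k=\delta^{m-k}\rho$, and stop if $t_1<b$. Otherwise split at $(S,t_{|S|})$ for each $S$ with $2\le|S|<m$, in order of increasing size. We claim that throughout the round:

- $\|Y\|_U\le2\rho$ for all non-empty proper $U$;
- $\|Y\|_U\le2t_{|U|}$ if $U$ is a singleton or has been processed in this round.

Suppose that this holds up to the split at $S$. If $U$ crosses $S$, then $S\setminus U$ is smaller than $S$, and so $\|Y\|_{S\setminus U}\le2\delta t_{|S|}$. By (5), the split raises $\|Y\|_U$ by at most

$$2\delta\|Y\|_{U\setminus S}.\tag{9}$$

This is at most $4\delta\rho$, and at most $4\delta t_{|U|}$ if $U$ has been processed. Other norms do not increase. A set has norm at most $t_{|U|}$ just after it is processed, and a round has fewer than $2^m=1/(4\delta)$ splits. The claim follows.

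At the end of the round all these norms are at most $2t_{m-1}\le\rho/2$, and we halve $\rho$. There are thus at most $N$ splits in all.

*Pure sets.* Let $b_k$ be the largest norm ever attained on a pure set of size at most $k$. Then $b_1\le1$, and (9) gives $b_k\le1+Nb_{k-1}$. So pure norms never exceed $b$. All thresholds are at least $b$, so a split at a pure set removes nothing.

*The pieces.* A non-zero heavy part $Z=A\circ B$ therefore comes from a set $S$ that carries both labels. By Lemma 4 the pure norms of $A$ are at most $b$. By induction its cost is at most $b\Lambda_{m-1}$.

Let $A'$ be linked by $u,v\in S$, and let $U\subset V$ contain exactly one of $u,v$. If $U\subseteq S$, then $\|A'\circ B\|_U\le1$. Otherwise $U$ crosses $S$, and $S\setminus U$ contains exactly one of $u,v$. Then (5) gives $\|A'\circ B\|_U\le2\rho/t_{|S|}\le2\delta^{-m}$. Hence $Z$ has cost at most $2\delta^{-m}b\Lambda_{m-1}$.

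The final remainder has norm at most $\rho\le\delta^{-m}b$ on all non-empty proper sets, and this bounds its cost. We may therefore take $\Lambda_m=(2N\Lambda_{m-1}+1)\delta^{-m}b$. □

*Proof of Lemma 6:* We use induction on $|W|$, and extend operators by the identity where needed. Write $\Pi=QQ^\top$, where $Q$ has orthonormal columns. Regard $Q$ as a tensor with terminals $W$ and a root. Then $\|Q\|_F^2\le R$.

Split $Q$ at $(S,t)$ for each non-empty proper $S\subset W$, in order of increasing size. There are no such sets if $|W|=1$. Let $H_1,\dots,H_k$ be the projections used, so that the result is $\Gamma Q$ with $\Gamma=(I-H_k)\cdots(I-H_1)$. The Frobenius norm never increases, so each $H_j$ has rank at most $R/t^2$ on its own legs.

Suppose that all processed sets have norm at most $at$ before a split, with $a\ge1$. If such a set crosses $S$, both set differences in (5) have already been processed. So all processed sets have norm at most $(a+a^2)t$ after the split. It follows that $\|\Gamma Q\|_U\le Ct$ for all non-empty proper $U$. Also $\|\Gamma Q\|_W\le1\le t$.

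Put $Y=\Gamma\Pi\Gamma^\top$. Then $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le R$. For a set $U$ of left terminals,

$$\|Y\|_U^2=\|\operatorname{tr}_{W\setminus U}Y^2\|\le\|\operatorname{tr}_{W\setminus U}Y\|=\|\Gamma Q\|_U^2\le C^2t^2.$$

The same holds on the right by symmetry. Lemmas 3 and 5 now give

$$\langle T,Y\rangle=\langle T_K,Y\rangle+\langle\Delta,Y\rangle\le R\theta_W+C\eta t.$$

Finally, $I-\Gamma^\top=\sum_j(I-H_1)\cdots(I-H_{j-1})H_j$. Hence

$$\langle T,\Pi\rangle^{1/2}=\|\Pi T^{1/2}\|_F\le\langle T,Y\rangle^{1/2}+\sum_j\langle T,H_j\rangle^{1/2}.$$

The induction hypothesis, used with parameter one, gives $\langle T,H_j\rangle\le C(2R/(t^2d)+\eta)$. Squaring yields (6). □

## References

[1] A. Vedaldi and A. Zisserman, "Efficient additive kernels via explicit feature maps," *PAMI*, vol. 34, no. 3, 2012.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

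[3] S. Maji and A. C. Berg, "Max-margin additive classifiers for detection," in *Proc. ICCV*, 2009.

[4] F. Perronnin, J. Sánchez, and Y. Liu, "Large-scale image categorization with explicit data embedding," in *Proc. CVPR*, 2010.

[5] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Proc. NIPS*, 2001.

[6] B. K. Sriperumbudur and Z. Szabó, "Optimal rates for random Fourier features," in *Proc. NIPS*, 2015.

[7] P. Kar and H. Karnick, "Random feature maps for dot product kernels," in *Proc. AISTATS*, 2012.

[8] T. D. Ahle *et al.*, "Oblivious sketching of high-degree polynomial kernels," in *Proc. SODA*, 2020.

[9] H. Avron, V. Sindhwani, J. Yang, and M. W. Mahoney, "Quasi-Monte Carlo feature maps for shift-invariant kernels," *JMLR*, vol. 17, 2016.

[10] T. Dao, C. De Sa, and C. Ré, "Gaussian quadrature for kernel features," in *Proc. NIPS*, 2017.

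[11] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[12] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[13] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," in *Proc. FOCS*, 2017.

[14] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. FOCS*, 2017.

[15] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *JMLR*, vol. 18, 2017.

[16] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," in *Proc. COLT*, 2020.

[17] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, "On the relative error of random Fourier features for preserving kernel distance," arXiv:2210.00244, 2022.

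[18] G. Pisier, "Sur les espaces de Banach $K$-convexes," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[19] U. Haagerup and G. Pisier, "Bounded linear operators between $C^*$-algebras," *Duke Math. J.*, vol. 71, 1993.

[20] T.-C. Lin, I. H. Kim, and M.-H. Hsieh, "A new operator extension of strong subadditivity of quantum entropy," *Lett. Math. Phys.*, vol. 113, 2023.

[21] M. Queyranne, "Minimizing symmetric submodular functions," *Math. Program.*, vol. 82, 1998.

[22] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *J. SIAM*, vol. 9, 1961.

[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] B. E. Sagan, *The Symmetric Group*, 2nd ed. Springer, 2001.

[25] D. Ellis, E. Friedgut, and H. Pilpel, "Intersecting families of permutations," *J. Amer. Math. Soc.*, vol. 24, 2011.
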